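# How Many Quantizers Must Be Mixed? The Worst-Case Cost of Finite Common Randomness at Perfect Perceptual Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot compression at perfect perceptual quality benefits from mixing many quantizers through common randomness, each with its own entropy code. We study the rate lost when only $N$ quantizers can be mixed. The distortion is squared error, the rate is the entropy of the index given the common randomness, and private randomness is free. In the worst case over sources in $\mathbb R^d$ with finite second moment and over positive distortions, the loss is of order $1/N$ for $d=1$ and $1/\sqrt N$ for $d=2,3$, up to logarithmic factors. For $d\ge4$ it lies between $N^{-2/d}$ and $N^{-2/(d+1)}$, up to such factors. A number of shared bits that depends only on the dimension and the tolerated loss thus suffices at every rate. For $d\le3$, however, no procedure attains uniformly over sources the $N^{-2/d}$ convergence suggested by staggered lattice quantizers.

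## I. Introduction

In rate-distortion-perception (RDP) coding [1], the reconstruction must resemble the source in distribution as well as in value. When the two distributions coincide, the code has perfect perceptual quality. Without common randomness, this requirement doubles the optimal squared error [2]. With it, much of the penalty can be removed, for example by dithering [3], [4].

Zhou and Tian [5] explained this advantage by viewing a dithered quantizer as a mixture of uncountably many deterministic quantizers. They pointed out that each member needs its own entropy code, and asked whether an effective procedure exists with an intermediate amount of common randomness. Their proposal was to mix $N$ staggered quantizers, whose distortion on the unit circle approaches that of dithering as $N^{-2}$. In $d$ dimensions, $N$ well-spread shifts of a lattice refine it by a factor $N^{1/d}$, which suggests a loss of order $N^{-2/d}$.

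Existing results on limited common randomness mainly concern long blocks or structured codes. The limits for long memoryless blocks are known [6]–[8], and nested lattices attain them for Gaussian sources [9], [10]. One-shot constructions have been developed for the circle, for pairs of circle samples, and for neural compressors [11]–[13]. For an arbitrary source, optimal randomized quantizers can be described as mixtures [14], but the usual bounds on the size of a mixture grow with the alphabet [15]. To our knowledge, it was not known whether a bounded number of quantizers can approach the one-shot optimum uniformly over sources and rates.

In this work, we show that it can, and we determine the exponent of convergence in dimensions one, two and three. Omitting logarithmic factors and constants that depend on $d$, the results are as follows.

| Dimension | Lattice prediction | Worst-case rate loss | Quantizers needed for loss $\varepsilon$ |
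|---|---|---|---|
| $1$ | $N^{-2}$ | $N^{-1}$ | $\varepsilon^{-1}$ |
| $2$ | $N^{-1}$ | $N^{-1/2}$ | $\varepsilon^{-2}$ |
| $3$ | $N^{-2/3}$ | $N^{-1/2}$ | $\varepsilon^{-2}$ |
| $d\ge4$ | $N^{-2/d}$ | $N^{-2/d}$ to $N^{-2/(d+1)}$ | $\varepsilon^{-d/2}$ to $\varepsilon^{-(d+1)/2}$ |

The upper bounds start from an optimal mixture and preserve the output distribution exactly. They make no claim of computational efficiency. The lower bounds use sources that depend on $N$, and they apply to all stochastic encoders and decoders.

## II. Backgrounds

### A. One-shot coding with $N$ quantizers

Let $X\in\mathbb R^d$ have distribution $\mu$, with $\mathbb E|X|^2<\infty$. A *code* has common randomness $K$ independent of $X$, an encoder that maps $(X,K)$ to a discrete index $M$, and a decoder that maps $(M,K)$ to $\hat X$. Both may use private randomness, and $\hat X$ must have distribution $\mu$. The rate and distortion are
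$$R=H(M|K),\qquad D=\mathbb E|X-\hat X|^2.$$
An *$N$-code* is a code in which $K$ takes at most $N$ values, with arbitrary probabilities. Let $R_N(D)$ be the infimum of the rates of $N$-codes with distortion at most $D$, where $N=\infty$ means that $K$ is unrestricted. We study
$$\Delta_d(N)=\sup_{\mu,\ D>0}\,[R_N(D)-R_\infty(D)].$$
This quantity is nonincreasing in $N$ and nondecreasing in $d$.

Logarithms are natural. The positive constants $c,C$ depend only on $d$ and may change from line to line. We write $W_p$ for the Wasserstein distance, and $\mathbb E[U;E]$ for $\mathbb E[U\mathbf 1_E]$.

### B. The Lagrangian and the optimal mixture

Let $J_N(\mu)$ be the infimum of $R+D$ over $N$-codes, and let $G(N)=\sup_\mu[J_N(\mu)-J_\infty(\mu)]$.

**Lemma 1.**

(a) $J_1\le J_\infty+C$, and every code with $R+D\le J_1+1$ has $D\le C$.

(b) If $W_2(\mu,\mu')\le1$, then $|J_N(\mu)-J_N(\mu')|\le C\,W_2(\mu,\mu')$ for every $N\le\infty$.

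(c) $\Delta_d(2N)\le G(N)\le\Delta_d(N)$.

*Proof.* (a) Sending the coordinatewise integer part $\lfloor X\rfloor$ and sampling from the posterior gives $J_1\le H(\lfloor X\rfloor)+d$. On the other hand, every code satisfies
$$R\ge I(X;\hat X)\ge H(\lfloor X\rfloor)-H(\lfloor X\rfloor-\lfloor\hat X\rfloor)\ge H(\lfloor X\rfloor)-D/2-C.$$

(b) Apply an optimal coupling of $\mu$ and $\mu'$ privately, once before the encoder and once after the decoder. The rate is unchanged, and $\sqrt D$ increases by at most $2W_2$. Now use (a).

(c) The right inequality follows from $J_N\le R_N(D)+D$. For the left one, rescaling $X$ shows that the two infima of $R+\lambda D$ differ by at most $G(N)$ for every $\lambda>0$. The lower convex envelope of $R_N$ is therefore at most $R_\infty+G(N)$. This envelope is approached by time-sharing two $N$-codes, which gives a $2N$-code. ∎

It thus suffices to bound $G(N)$ for large $N$. For upper bounds, part (b) lets us assume, at a cost $C/N$, that $\mu$ has finite support $S\subset N^{-1}\mathbb Z^d$.

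Making private randomness common cannot increase the rate. Hence $J_\infty$ is the value of a finite linear program: choose a random map $f:S\to S$, independent of $X$ and with $f(X)\sim\mu$, to minimize $H(f(X)|f)+\mathbb E|X-f(X)|^2$. We call a solution an *optimal mixture*. By duality, there is a function $\psi$ on $S$ such that each map in the mixture minimizes
$$H(f(X))+\mathbb E\,\gamma(X,f(X)),\qquad \gamma(x,y)=|x-y|^2-\psi(y),\tag{1}$$
over all maps $S\to S$.

We will sometimes change an output by sending a correction $W\in N^{-1}\mathbb Z^d$. If $\mathbb P(W\ne0)\le\rho\le1$ and $\mathbb E|W|^2\le C$, the maximum entropy bound, applied conditionally on $W\ne0$, gives
$$H(W)\le C\rho\log(N/\rho).\tag{2}$$

### C. Rigid sources

The lower bounds use sources whose optimal cells can be identified. Give the points of a finite set $S$ weights $p_x$, and let $Z=p(S)$ and $\mu=p/Z$. For $y\in S$ and nonempty $A\subset S$, define
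$$\kappa_y(A)=\frac1{p(A)}\sum_{x\in A}p_x|x-y|^2-\log p(A),\qquad \kappa_y^*=\min_A\kappa_y(A).$$
A minimizer is called a *legal set with center $y$*. We call the source *rigid* if the following hold for an absolute constant $c_0>0$.

1. All weights lie in $[c_0,1]$. Every legal set has at most four points and only one center.
2. Every value of $\kappa_y$ other than $\kappa_y^*$ is at least $\kappa_y^*+c_0$.
3. Some random partition of $S$ into legal sets, each reproduced by its center, has output distribution $\mu$.

**Lemma 2.** *Consider an $N$-code for a rigid source, with $\mathbb P(K=k)=w_k$ and $R+D=J_\infty+\varepsilon$. There are families $\mathcal A_k$ of disjoint legal sets such that*
$$\sum_kw_kU_k+\sum_{y\in S}\Big|\sum_kw_ko_k(y)-p_y\Big|\le C\varepsilon Z.\tag{3}$$
*Here $U_k$ is the number of points not covered by $\mathcal A_k$, and $o_k(y)$ is the total weight of its members with center $y$.*

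The proofs of Lemmas 2–4 are given in the appendix.

## III. Mixing quantizers for scalar sources

**Theorem 1.** *For all $N\ge2$,*
$$\frac cN\le\Delta_1(N)\le\frac{C\log^3N}{N}.$$

The upper bound takes the optimal mixture apart into cells and assembles new quantizers from them. This is possible on the line because intervals that overlap at most $N$ deep can be divided into $N$ families of disjoint intervals.

### A. Rounding the optimal mixture

We use the rounding argument of Beck and Fiala [16] in the following form. If each column of a finite real matrix has $\ell_1$ norm at most $t$, then any vector $v\ge0$ can be rounded to a random integer vector $n\ge0$, with $\mathbb En=v$, so that the value of each row changes by at most $t$. Indeed, the rows whose $\ell_1$ norm on the nonintegral coordinates exceeds $t$ are fewer than these coordinates. Move these coordinates in the kernel of those rows, by a mean-zero step that makes one of them integral, and repeat.

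*Proof of Theorem 1 (upper bound).* Let $\hat X=f(X)$ be given by an optimal mixture. Each map $f$ is nondecreasing. Otherwise, exchanging two outputs on equal small masses would reduce the distortion without changing the distribution of the index given $f$.

*Step 1: large errors are rare.* Let $\pi$ be the distribution of $(X,\hat X)$, and let $B\ge1$. Say that $(x,y)$ and $(x',y')$ cross if $(x'-x)(y-y')\ge B^2/9$. Remove equal masses from crossing pairs, exhausting one of the two each time, until no crossing remains. Let $\pi_0$ be the removed measure, and $\sigma$ its mass.

Exchanging the outputs of the removed pairs preserves the output distribution and lowers the distortion by at least $\sigma B^2/9$. The encoder can make this exchange by sending a correction. Optimality and (2) give $\sigma B^2/9\le C\sigma\log(N/\sigma)$. We can therefore choose $B=C\sqrt{\log N}$ so that $\sigma\le N^{-4}$.

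Let $a(z)$ be the remaining mass of the pairs with $x\le z-B/3$ and $y\ge z+B/3$. If $a(z)>0$, then all the mass with $y\le z<x$ was removed. Since the marginals of $\pi$ agree,
$$\pi\{x\le z<y\}=\pi\{y\le z<x\},$$
and so $a(z)\le\pi_0\{y\le z<x\}$. Integrating over $z$ bounds the remaining mass with $y-x>B$ by $(3/B)\int|x-y|\,d\pi_0\le C\sqrt\sigma$. The other direction is symmetric. Thus
$$\mathbb P(|X-\hat X|>B)\le CN^{-2},\qquad \mathbb E\big[|X-\hat X|;\,|X-\hat X|>B\big]\le C/N.\tag{4}$$

*Step 2: rounding.* For each map $f$ and output $y$, form the cell $A_e=f^{-1}(y)\cap[y-B,y+B]$, discarding it if it is empty. Give it the output $y_e=y$ and the probability $w_e$ of $f$. Each cell consists of consecutive points of $S$. Define
$$\phi_e(z)=\sum_{x\in A_e}\mu(x)\big(\mathbf 1\{y_e\le z\}-\mathbf 1\{x\le z\}\big).$$

Consider the dyadic intervals $[i2^j/N,(i+1)2^j/N)$, $j\ge0$, of length at most $3B$. There are $O(\log N)$ such lengths. Partition $[\min A_e,\max A_e+1/N)$ into $O(\log N)$ dyadic intervals, and let $b_{e,I}$ indicate whether $I$ is used. Partitioning the intervals between $x$ and $y_e$ in the same way gives
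$$\phi_e=\sum_Ia_{e,I}\mathbf 1_I,\qquad \sum_I|a_{e,I}|\le C\mu(A_e)\log N.$$
Let $m_I$ be the source mass within distance $2B$ of $I$. Then $m_I\ge\mu(A_e)$ whenever $a_{e,I}\ne0$, and $\sum_I|I|m_I\le CB\log N$.

The matrix with rows $(b_{e,I})_e$ and $(a_{e,I}/m_I)_e$, for $m_I>0$, has column norms $O(\log N)$. Use it to round $((1-\tau)Nw_e)_e$ to $(n_e)_e$, where $\tau=C\log^2N/N$, and take $n_e$ copies of each cell. Every point is covered at most $(1-\tau)N+O(\log^2N)\le N$ times. Since $X$ and $\hat X$ have the same distribution, (4) gives $\|\sum_ew_e\phi_e\|_{L^1}\le C/N$. Consequently,
$$\Big\|\frac1N\sum_en_e\phi_e\Big\|_{L^1}\le\frac{CB\log^2N}N.\tag{5}$$

Divide the copies into $N$ families of disjoint cells, greedily from left to right. Complete each family to a quantizer by grouping its uncovered points according to $\lfloor x\rfloor$, which also serves as their output. Select one of these quantizers uniformly, and call its output $Y$. Averaged over the rounding, the probability that $X$ is uncovered is $\theta\le\tau+CN^{-2}$.

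*Step 3: the rate.* Let $\mu_i=\mathbb P(\lfloor X\rfloor=i)$ and
$$\ell(A)=\sum_{x\in A}\mu(x)\log\frac{\mu_{\lfloor x\rfloor}}{\mu(A)}.$$
The entropy of a partition is $H(\lfloor X\rfloor)+\sum_A\ell(A)$. By (2) and (4), splitting the points with error above $B$ into singletons raises the original rate $R$ by at most $C/N$. Singletons have $\ell\ge0$, so
$$H(\lfloor X\rfloor)+\sum_ew_e\ell(A_e)\le R+C/N.$$
A cell meets at most $2B+2$ unit intervals, and so $\ell(A_e)\ge-\mu(A_e)\log(2B+2)$. By concavity, the cells of uncovered points contribute at most $\theta\log(1/\theta)$ on average. The expected new rate is therefore at most
$$R+C/N+\tau\log(2B+2)+\theta\log(1/\theta)\le R+C\log^3N/N.$$

*Step 4: the output distribution.* We have $|X-Y|\le B$ and, on average, $\mathbb E|X-Y|^2\le D+\theta$. The distribution functions of $Y$ and $X$ differ by the function in (5), plus a term from the uncovered points whose mean $L^1$ norm is at most $\theta$. Hence the expected value of $W_1(P_Y,\mu)$ is at most $CB\log^2N/N$.

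The decoder now applies the monotone coupling from $P_Y$ to $\mu$. This moves no point by more than $B$, since $|X-Y|\le B$. It therefore adds at most $3B\,W_1(P_Y,\mu)$ to the distortion. Some outcome of the rounding thus gives an $N$-code with Lagrangian at most $J_\infty+C\log^3N/N$. ∎

### B. A slowly changing offset

In the next source, the optimal quantizers have three possible offsets. Their proportions change gradually along the line, but each individual quantizer can change its offset only once without penalty.

*Proof of Theorem 1 (lower bound).* Let $T=2N$, and label the source points $0,1,\dots,6(T+1)$ from left to right. Let $\Gamma_y$ consist of $y$ and its immediate neighbors. A partition has offset $j$ if it uses the sets $\Gamma_y$ with $y\equiv j\pmod3$, together with singletons at the two ends when needed. Using the singleton $\{6i\}$, a partition can also switch from offset 1 on the left of $6i$ to offset 2 on its right.

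Fix a small absolute constant $\delta>0$. Use the constant offsets $0,1,2$ with probabilities $1/3,\ 1/3-\delta,\ 1/3$, and use the switch at $6i$ with probability $\delta/T$ for each $1\le i\le T$. Let $p_y$ be the probability that $\Gamma_y$ is used. The singleton $\{y\}$ is used with probability $1-p(\Gamma_y)$. The expected weight reproduced by $y$ is therefore
$$p_y\,p(\Gamma_y)+(1-p(\Gamma_y))\,p_y=p_y,$$
which is the output distribution required in condition 3.

We now place the points. For each multiple $y$ of 6, give the gaps adjacent to $y$ the squared length
$$\frac{t\log(t/p_y)}{t-p_y},\qquad t=p(\Gamma_y).$$
This makes $\kappa_y(\{y\})=\kappa_y(\Gamma_y)$. Give all other gaps the squared length $g=2\log2$.

At $\delta=0$, all weights are $1/3$. The squared gaps equal $g'=\frac32\log3$ next to the interior multiples of 6, and $g$ elsewhere. The value $\kappa_y(A)-\log3$ is then the mean squared distance from $A$ to $y$, minus $\log|A|$. The cases are as follows.

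- For $A=\{y\}$, the value is $0$.
- For $y$ with one neighbor, it is $0$ across a gap $g$ and exceeds $0.13$ across a gap $g'$.
- For $A=\Gamma_y$, it is $0$ if $6\mid y$ and is below $-0.08$ otherwise.
- For $A\subset\Gamma_y\setminus\{y\}$, it is at least $\log2$.
- For any other $A$, the mean squared distance is at least $5g/3$ if $|A|\le3$, and at least $g(|A|^2-1)/12$ if $|A|\ge4$. The value is at least one fifth of this mean.

A small $\delta$ changes the mean squared distances by a factor $1+O(\delta)$, and the logarithms by $O(\delta)$, uniformly in $T$. The source is thus rigid. Its legal sets are the sets $\Gamma_y$ and the singletons at the multiples of 6.

Apply Lemma 2 to any $N$-code. For $0\le i\le T$, let $h_k(i)$ indicate that $\Gamma_{6i+2}\in\mathcal A_k$, and let $h=\sum_kw_kh_k$. We have $p(\Gamma_{6i+2})=1$ and $p_{6i+2}=1/3+\delta i/T$. Hence (3) gives
$$\sum_{i=1}^T|h(i)-h(i-1)-\delta/T|\le C\varepsilon Z.$$

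If $h_k(i)=1$ and the points $6i+4$ and $6i+7$ are covered, then disjointness forces the use of $\Gamma_{6i+5}$ and then of $\Gamma_{6i+8}$. Thus $h_k$ decreases at most $U_k$ times, and it has at most $U_k$ increases after its first.

Discard the at most $N$ indices at which some $h_k$ first increases. At least $N$ indices remain, and the increments of $h$ at these indices sum to at most $\sum_kw_kU_k\le C\varepsilon Z$. It follows that $\delta/2\le C\varepsilon Z$. Since $Z\le CN$, we obtain $\varepsilon\ge c/N$. ∎

## IV. Mixing quantizers for vector sources

### A. Sampling the optimal mixture

**Theorem 2.** *For all $d\ge3$ and $N\ge2$,*
$$\Delta_d(N)\le CN^{-2/(d+1)}\log^2N.$$
*In particular, $\Delta_2(N)\le\Delta_3(N)\le CN^{-1/2}\log^2N$.*

We sample $N$ whole quantizers, as in Newman's argument in communication complexity [17]. The output distribution is then restored by a multiscale matching of the kind used for empirical measures [18]. The next lemma lets the matching operate, at large scales, in one dimension fewer than $d$. It combines Dudley's approximation of convex bodies [19] with Minty's change of coordinates [20].

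**Lemma 3.** *Let $d\ge2$ and $r\ge1$. Consider a finite collection of pairs $(u,v)\in\mathbb R^d\times\mathbb R^d$ with $|u|,|v|\le r$, any two of which satisfy $\langle v,u-u'\rangle\ge-1$. The collection has nested partitions at levels $j=0,1,\dots$, with at most $Cr^{d-1}2^{jd}$ classes at level $j$, such that $\langle v-v',u-u'\rangle\le4^{-j}$ within each class at level $j$.*

*Proof of Theorem 2.*

*Step 1: consequences of optimality.* A cell $e$ of a map in the optimal mixture has a centroid $\bar x_e$ and an output $y_e$. Changing its output cannot increase the entropy, so (1) shows that $y_e$ minimizes $\gamma(\bar x_e,\cdot)$. Applying this to two cells gives
$$0\le\gamma(\bar x_e,y_{e'})-\gamma(\bar x_e,y_e)\le2\delta(e,e'),\qquad \delta(e,e'):=\langle\bar x_e-\bar x_{e'},\,y_e-y_{e'}\rangle.\tag{6}$$

Put $L=\log N+d\log(3N^2)$ and
$$g(x,y)=\gamma(x,y)-\min_{y'\in S,\ |y'-y|\le N}\gamma(x,y').$$
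Fix a map $f$ of the mixture. On the event $g(X,f(X))>L$, of probability $\sigma$, replace $f(X)$ by the minimizing $y'$. The correction takes at most $(3N^2)^d$ values. By (1),
$$\mathbb E[g;\,g>L]\le\sigma\log(\mathrm e/\sigma)+\sigma d\log(3N^2).$$
Subtracting $\sigma L$ and maximizing over $\sigma$ yields
$$\mathbb E\,(g(X,f(X))-L)_+\le1/N.\tag{7}$$

Call a cell containing $x$ *good for $x$* if $g(x,y_e)\le2L$ and both $y_e$ and $\bar x_e$ are within $N/2$ of $x$. By (7) and $D\le C$, the cell of $X$ is good except with probability $C/N$. For two cells good for $x$, we have $\gamma(x,y_{e'})-\gamma(x,y_e)\le2L$. The left inequality of (6) then gives
$$\langle\bar x_e-x,\,y_e-y_{e'}\rangle\ge-L.$$

Set $u=(y_e-x)/\sqrt L$ and $v=(\bar x_e-x)/\sqrt L$. Group the good cells by the least power of two $r\ge\max(1,|u|,|v|)$. There are $O(\log N)$ groups, and the cell of $X$ lies in group $r$ with probability at most $C/r^2$. Apply Lemma 3 to each group, separately for each $x$. Two cells in a common class at level $j$ satisfy $\delta\le L4^{-j}$.

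*Step 2: matching.* Draw two independent samples $F=(f_1,\dots,f_N)$ and $F'$ from the mixture. Each has $N$ cells containing $X$. Starting at level $j_0=\lceil\log_2N\rceil$ and ending at level $0$, match as many of the remaining cells of $F$ as possible to remaining cells of $F'$ in the same class. Then match the rest. Make all choices uniformly at random.

Let $K$ be uniform on $\{1,\dots,N\}$. Let $e$ be the cell of $f_K$ containing $X$, and let $e^*$ be its partner. The distribution of $(X,e,e^*)$ is symmetric in the two cells. Moreover, the partner of a uniform index is uniform, so $y_{e^*}\sim\mu$ conditionally on $F$.

Let $\rho_j$ be the probability that $e$ and $e^*$ do not share a class at level $j$. If a class has probability $q$ given $X$, the expected positive part of the difference between its two empirical frequencies is at most $\min(q,\sqrt{q/N})$. The Cauchy–Schwarz inequality now gives
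$$\rho_j\le\frac CN+C\sum_r\min\Big\{r^{-2},\sqrt{r^{d-3}2^{jd}/N}\Big\}\le C\Big(\frac{2^{jd}}N\Big)^{2/(d+1)}\log N.\tag{8}$$
The last step uses $\min(a,b)\le a^{(d-3)/(d+1)}b^{4/(d+1)}$.

Let $E$ be the event that $e$ and $e^*$ share a class at level $0$. Since $2d/(d+1)<2$,
$$\mathbb E[\delta(e,e^*);E]\le L\Big(4^{-j_0}+\sum_{j<j_0}4^{-j}\rho_{j+1}\Big)\le CN^{-2/(d+1)}\log^2N.\tag{9}$$

*Step 3: the code.* The sample $F$ is fixed as part of the code, and only $K$ is shared. The encoder generates $F'$ and the matching privately. It sends $e$ and the indicator of $E$.

- Outside $E$, it also sends $y_{e^*}-y_e$, and the decoder outputs $y_{e^*}$.
- On $E$, the decoder outputs $y_{\tilde e}$, where $\tilde e$ is a fresh sample from the distribution of $e^*$ given $(F,K,e)$ and $E$.

For every $F$, the output has the same distribution as $y_{e^*}$, namely $\mu$. Averaged over $F$, the rate exceeds that of the optimal mixture by at most $C\rho_0\log(N/\rho_0)$, by (2).

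For the analysis, draw $\tilde e$ outside $E$ as well, and set $\tilde e=e$ if $E$ has conditional probability zero. Given $(F,K,e)$, the cell $\tilde e$ is independent of $(X,\mathbf 1_E)$. It always satisfies $\delta(e,\tilde e)\le L$ and $|y_{\tilde e}-y_e|\le N$. Both $y_e$ and the output have distribution $\mu$, so $\psi$ cancels, and the average increase in distortion equals
$$\begin{aligned}&\mathbb E[\gamma(X,y_{\tilde e})-\gamma(X,y_e)]\\&\quad+\mathbb E[\gamma(X,y_e)-\gamma(X,y_{\tilde e});E^c]\\&\quad+\mathbb E[\gamma(X,y_{e^*})-\gamma(X,y_e);E^c].\end{aligned}$$

The first integrand is affine in $X$, so $X$ can be replaced by $\bar x_e$. By (6), the first term is at most
$$2\,\mathbb E\,\delta(e,\tilde e)\le2\,\mathbb E[\delta(e,e^*);E]+2L\rho_0.$$
The second term is at most $L\rho_0+1/N$ by (7). The third is zero by symmetry. By (8) and (9), some $F$ gives an $N$-code with Lagrangian at most $J_\infty+CN^{-2/(d+1)}\log^2N$. ∎

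### B. Sources that resist staggering

**Theorem 3.** *For all $d\ge2$ and $N\ge2$,*
$$\Delta_d(N)\ge c\max\{N^{-1/2}(\log N)^{-C},\ N^{-2/d}\}.$$

Together with Theorem 2, this shows that $\Delta_2(N)$ and $\Delta_3(N)$ are both $N^{-1/2+o(1)}$. By Lemma 1(b), the lower bounds in Theorems 1 and 3 also hold among sources with smooth densities.

For the first bound, we build a planar source whose optimal quantizers must carry the same short string across the whole support. Perfect perceptual quality then prescribes more statistics of this string than $N$ quantizers can match.

In a graph, let $\Gamma_y$ be the closed neighborhood of $y$. A set of vertices is *efficiently dominating* if its closed neighborhoods partition the vertex set. We refer to its members as chosen vertices.

**Lemma 4.** *Consider a finite induced subgraph of the honeycomb lattice with unit edges, with minimum degree at least two. Suppose that a random efficiently dominating set contains each vertex $y$ with probability $p_y\ge1/24$. Then these weights define a rigid source, whose legal sets are the sets $\Gamma_y$ with center $y$.*

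*Proof of Theorem 3 (first bound).*

*Step 1: a plane graph.* Let $T$ be the least power of two with $T^2\ge C_1N\log N$, where $C_1$ is a large constant. Let $m$ be the least integer with $3^m\ge T^2$. Label the tiles of a $T\times T$ array by distinct vectors $s\in\mathbb F_3^m$. For $a\in\mathbb F_3^{m+1}$, put
$$z_s(a)=a_0+\sum_{i=1}^ms_i(a_i-a_0).$$

We construct a graph to be properly colored by $\mathbb F_3$. Each tile has $m+1$ input vertices. Corresponding inputs in adjacent tiles are forced to agree by joining both to the two ends of a new edge.

Given vertices $u,v,w$, adding a triangle $wu'v'$ and the edges $uu'$ and $vv'$ imposes exactly the condition "if $u$ and $v$ have the same color, so does $w$." The three cyclic versions together say that the three colors sum to zero. Since $a+b-a_0=-a_0-(-a-b)$, a chain of $O(m)$ such constraints computes $z_s$ of the inputs at an output vertex in tile $s$.

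Draw this graph on a grid with $m^{O(1)}$ lines per tile, keeping each edge within the tiles of its ends. Remove the crossings with the crossover graph of [21]. This is a plane graph with four terminals on its outer face, and a coloring of the terminals extends to it if and only if opposite terminals agree. It carries the color of one end of an edge through a crossing.

Call the resulting plane graph $\mathcal H$. Every common input $a$ extends to a proper coloring of $\mathcal H$. Conversely, a proper coloring near tile $s$ forces its output to be $z_s$ of its inputs, and forces its inputs to agree with those of adjacent tiles.

*Step 2: from colorings to dominating sets.* Replace each vertex of $\mathcal H$ by a cycle whose length is divisible by 3, numbered counterclockwise modulo 3. Leave three consecutive vertices on each cycle free of attachments.

For each edge of $\mathcal H$ and each color $j$, take three unused consecutive vertices $u_0,u_1,u_2$ on one cycle, numbered $j,j+1,j+2$. Take facing vertices $u_0',u_1',u_2'$ on the other cycle, numbered $j,j-1,j-2$. Join them by the following connector, in which $t_0t_1t_2$ is a triangle.

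```
... u0 ---- u1 -- u2 ...
    |         \  /
    |          b1
    |          |
    |        / t1
    b0 -- t0   |
    |        \ t2
    |          |
    |          b2
    |         /  \
... u0'---- u1'-- u2' ...
```

The new graph is planar, and its degrees are two or three. In an efficiently dominating set, the conditions at $t_0,t_1,t_2$ force all or none of $b_0,b_1,b_2$ to be chosen. The triples $\{b_0,b_1,b_2\}$ and $\{u_1,u_1',t_0\}$ dominate the same twelve vertices, once each, so the first can be replaced by the second.

After these replacements, the chosen vertices on each cycle form one residue class, which we take as its color. The condition at $b_0$ prevents both colors from being $j$. We thus obtain a proper coloring, which can be read from the unattached vertices. This argument is local: it uses only the domination conditions on the cycles concerned and on their connectors.

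Conversely, a proper coloring gives an efficiently dominating set. Choose the corresponding residue classes. In each connector, choose $t_1$ if $u_0$ is chosen, $t_2$ if $u_0'$ is chosen, and $t_0$ otherwise. Whenever $\{u_1,u_1',t_0\}$ is chosen, replace it by $\{b_0,b_1,b_2\}$ with probability $1/2$. If each edge of $\mathcal H$ receives each of its six proper color pairs with probability at least $1/12$, then each vertex is chosen with probability at least $1/24$.

Finally, enlarge the drawing by a constant factor and follow its edges by well-separated induced paths in the honeycomb lattice. A detour around a hexagon lengthens a path by two, so every length can be made $1$ modulo 3.

This subdivision preserves the local correspondence. Along the path from $u$ to $v$, the domination conditions force the indicators of the chosen vertices to repeat the pattern $(\mathbf 1_u,\mathbf 1_v,1-\mathbf 1_u-\mathbf 1_v)$, so the conditions at $u$ and $v$ are unchanged. The bound $1/24$ also persists, because $1-p_u-p_v$ is at least the probability of another neighbor of $u$. We obtain an induced subgraph with $T^2m^{O(1)}$ vertices.

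*Step 3: the sources.* Let $\chi_s(a)=3\cdot\mathbf 1\{z_s(a)=0\}-1$. The linear forms $z_s$ are distinct and have coefficient sum one, so no two are proportional. For uniform $a$, the variables $\chi_s$ are therefore pairwise independent, with mean zero and variance two.

For signs $\xi\in\{\pm1\}^{T^2}$, define
$$\lambda_\xi(a)=3^{-m-1}\Big(1+\beta\sum_s\xi_s\chi_s(a)\Big),\qquad\beta=\frac{c}{T\sqrt m}.$$
Call $\xi$ admissible if the expression in parentheses is at least $1/2$ for all $a$. For small $c$, Hoeffding's inequality and a union bound show that at least half of all $\xi$ are admissible. For these, $\lambda_\xi$ is a probability distribution with $\langle\lambda_\xi,\chi_s\rangle=2\beta\xi_s$.

Draw $a\sim\lambda_\xi$, and extend it uniformly to a proper coloring. If $a$ were uniform, symmetry of the colors would give each proper pair on an edge probability $1/6$. Under $\lambda_\xi$ the probability is thus at least $1/12$. Step 2 and Lemma 4 give a rigid source $\mu_\xi$.

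Take an $N$-code for $\mu_\xi$ with Lagrangian $J_\infty+\varepsilon$, and apply Lemma 2. Since $p(\Gamma_y)=1$, the quantity $o_k(y)$ indicates whether $y$ is a center in $\mathcal A_k$. If $\mathcal A_k$ covers all points within three tiles of $s$, its centers determine a proper coloring near $s$, with inputs $a_k(s)$. Otherwise set $a_k(s)=0$.

Let $q_s$ be the distribution of $a_K(s)$, which has at most $N$ atoms. Each uncovered point affects at most 49 tiles. Applying (3) to the uncovered points, and to the unattached vertex numbered $0$ on each output cycle, gives
$$\sum_{s\sim s'}\|q_s-q_{s'}\|_1+\sum_s|\langle q_s,\chi_s\rangle-2\beta\xi_s|\le\eta T^2,\qquad\eta=m^{O(1)}\varepsilon,\tag{10}$$
where $s\sim s'$ denotes adjacent tiles.

*Step 4: counting.* We show that a small $\eta$ would give too short a description of $\xi$.

For a dyadic square $Q$ of side $r$, let $q_Q$ be the average of $q_s$ over $Q$. Let $V_Q$ be the part of the first sum in (10) that lies inside $Q$. Join two independent uniform tiles of $Q$ along a row and then a column. Each adjacency is used with probability at most $1/r$, so the mean of $\|q_s-q_{s'}\|_1$ is at most $V_Q/r$.

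If $Q$ has parent $Q'$, put $v_Q=q_Q-q_{Q'}$. Then $\|v_Q\|_1\le2V_{Q'}/r$. For the whole array, put $v_Q=q_Q-q_{s_0}$, choosing $s_0$ so that $\|v_Q\|_1\le\eta T$. We then have
$$q_s=q_{s_0}+\sum_{Q\ni s}v_Q,\qquad\sum_{Q\text{ of side }r}r\|v_Q\|_1\le8\eta T^2.$$

We approximate each $v_Q$ by Maurey's empirical method [22]. The vector $v_Q$ is $\|v_Q\|_1$ times the mean of a random signed point mass. Replace this mean by an average of $\lfloor\alpha r^2\rfloor$ independent copies, or by zero if $\alpha r^2<1$. Since $|\chi_s|\le2$, the expected absolute error in $\langle v_Q,\chi_s\rangle$ is at most $3\|v_Q\|_1/(r\sqrt\alpha)$. Summed over $s\in Q$ and over all $Q$, it is at most $Cm\eta T^2/\sqrt\alpha$. Fix an outcome that meets this bound.

Round the norms $\|v_Q\|_1$ that are used, and the probabilities in $q_{s_0}$, to multiples of $T^{-4}$. This adds at most $1$ to the total error. The resulting approximation $(g_s)$ of $(\langle q_s,\chi_s\rangle)$ is described by at most $Cm(N+\alpha mT^2)$ bits. For $\alpha=c/m^2$ and large $C_1$, this is at most $T^2/10$. By (10),
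$$\sum_s|g_s-2\beta\xi_s|\le Cm^2\eta T^2+1.$$

If the right side is at most $\beta T^2/5$, then $\xi$ differs from the signs of $(g_s)$ in at most $T^2/10$ places. The binary entropy of $1/10$ is below $0.47$ bit, so this can happen for at most $2^{0.57T^2}$ vectors $\xi$. There are at least $2^{T^2-1}$ admissible ones. For some admissible $\xi$, every $N$-code therefore has $\eta\ge c\beta/m^2$. Hence
$$\varepsilon\ge m^{-O(1)}/T\ge cN^{-1/2}(\log N)^{-C}.\qquad∎$$

The second bound follows from a standard high-resolution argument.

*Proof of Theorem 3 (second bound).* Let $X$ be uniform on $[0,T]^d$. Let $j^*$ be the infimum of $R+D-d\log T$ over all $T>0$ and all quantizers without a perceptual constraint. Randomization does not lower this infimum, and the Shannon lower bound shows that it is finite.

Take a quantizer on $[0,T_0]^d$ that is within $\eta$ of $j^*$. Extend it periodically to a quantizer $f$ on $\mathbb R^d$, and let $T=nT_0$. Share a uniformly random diagonal sign matrix $\Sigma$ and a uniform shift $V\in[0,T_0]^d$. Output
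$$\hat X=\varphi(f(\Sigma X+V)-V),$$
where $\varphi$ replaces each coordinate by its distance to $2T\mathbb Z$.

The quantization error is independent of $\Sigma X$, which is uniform modulo $2T$. Thus $\hat X$ is uniform on the cube. The map $\varphi$ does not increase distances, and $\varphi(\Sigma X)=X$. Given $(\Sigma,V)$, the quantizer input is uniform modulo $T_0$ and meets at most $(n+1)^d$ periods. Therefore
$$J_\infty\le d\log T+j^*+\eta+d/n.$$

For an $N$-code, let $\tilde X=\mathbb E[X|M,K]$, so that $D=\mathbb E|X-\tilde X|^2+\mathbb E|\tilde X-\hat X|^2$. Since $H(\tilde X)\le R+\log N$, the Shannon lower bound for $\hat X$ gives
$$R+D\ge d\log T+j^*+cT^2\mathrm e^{-2R/d}N^{-2/d}.$$
Either $R\ge d\log T+j^*+1$, or the last term is at least $cN^{-2/d}$. Letting $\eta\to0$ and $n\to\infty$ gives $G(N)\ge cN^{-2/d}$. ∎

## V. Conclusion

Under squared error and entropy coding, the one-shot benefit of common randomness can be approached with a number of quantizers that does not depend on the source or the rate. The worst-case loss decays with exponent $1$ on the line and with exponent $1/2$ in dimensions two and three. The faster convergence of staggered quantizers on the circle thus does not extend uniformly to general sources. For $d\ge4$ the exponent lies between $2/(d+1)$ and $2/d$, and we have not closed this gap.

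## Appendix

*Proof of Lemma 2.* Given $K=k$, associate with each index $j$ the measure $\nu_j(x)=p_x\,\mathbb P(M=j|X=x,K=k)$. Let $t_j$ be its mass, and let $r_j$ be the distribution of its output. For a measure $0\le\nu\le p$ of mass $t$, put
$$F_y(\nu)=\sum_x\nu(x)(|x-y|^2-\kappa_y^*)-t\log t.$$
Since the output has distribution $\mu$,
$$Z(R+D)=Z\log Z+\sum_yp_y\kappa_y^*+\mathbb E_K\sum_{j,y}r_j(y)F_y(\nu_j).\tag{11}$$

Write $\nu=\int_0^1p\mathbf 1_{A_\tau}\,d\tau$, where $A_\tau=\{x:\nu(x)>\tau p_x\}$, and let $t(\tau)=p(A_\tau)$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$$F_y(\nu)\ge\int_0^1\Big[F_y(p\mathbf 1_{A_\tau})+\big(\sqrt{t(\tau)}-\sqrt t\big)^2\Big]d\tau.$$

Consider as candidates the empty set and those sets $A_\tau$ that are legal with center $y$. Choose a candidate $A^*$ with $\sqrt{p(A^*)}$ closest to $\sqrt t$. The candidates are nested, so their weights differ by at least $c_0$. If $A_\tau$ is another candidate, then $|\sqrt{t(\tau)}-\sqrt t|\ge c_0/8$. If it is not a candidate, then $F_y(p\mathbf 1_{A_\tau})\ge c_0t(\tau)\ge c_0^2$. In both cases the integrand is at least $c\,(t(\tau)+p(A^*))$. Hence
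$$F_y(\nu)\ge c\,\|\nu-p\mathbf 1_{A^*}\|_1.\tag{12}$$
The last term of (11) is thus nonnegative for every code, and it vanishes for the mixture in condition 3. For the given code, it therefore equals $\varepsilon Z$.

Call $j$ regular if $\|\nu_j-p\mathbf 1_A\|_1<c_0/2$ for some legal set $A$. This set is unique. Denote it by $A(j)$, and its center by $y(j)$. Since $\sum_j\nu_j=p$, distinct regular indices have disjoint sets. These sets form $\mathcal A_k$. Define
$$\delta_j=\begin{cases}\|\nu_j-p\mathbf 1_{A(j)}\|_1+t_j\big(1-r_j(y(j))\big),&j\text{ regular},\\ t_j,&\text{otherwise}.\end{cases}$$

For regular $j$ and every $y$, (12) gives $F_y(\nu_j)\ge c\|\nu_j-p\mathbf 1_{A(j)}\|_1$. If $j$ is not regular, or if $y\ne y(j)$, the norm in (12) either equals $t_j$ or is at least $\max(c_0/2,\,t_j-4)$. In these cases $F_y(\nu_j)\ge ct_j$. It follows that $\mathbb E_K\sum_j\delta_j\le C\varepsilon Z$.

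Given $K=k$, the uncovered weight is at most $\sum_j\delta_j$. The output measure $\sum_jt_jr_j$ is within $2\sum_j\delta_j$ of $o_k$ in $\ell_1$. Averaging over $k$ gives (3). ∎

*Proof of Lemma 3.* We divide the pairs into $Cr^{d-1}$ groups. For each group, we find a positive definite matrix $\Lambda$ and a vector $u_0$ such that
$$z=\Lambda v+\Lambda^{-1}(u-u_0)$$
satisfies $|z|\le C$ on the group. Since $\langle v-v',u-u'\rangle\le|z-z'|^2/4$, nested cubes of diameter $2^{-j}$ in the variable $z$ then give the partitions.

The pairs with $|v|\le2/r$ form one group, with $\Lambda=rI$ and $u_0=0$. Divide the others into ranges $b/2<|v|\le b$, where $b=2^i/r<2r$ and $i\ge2$. In one range, put
$$\eta^2=2/(br),\qquad n=v/|v|,\qquad \bar u=u/r.$$
Then $\langle n,\bar u-\bar u'\rangle\ge-\eta^2$.

Let $\mathcal B$ be the sum of the unit ball and the convex hull of the points $\bar u$. The point $\bar u+n$ lies in $\mathcal B$, within $\eta^2$ of its supporting hyperplane with normal $n$, and hence within $\eta^2$ of its boundary. This boundary is covered by $C\eta^{1-d}$ balls of radius $\eta$, as one sees by projecting a net from a surrounding sphere of radius 3. We can therefore form $C\eta^{1-d}$ groups, in each of which $\bar u+n$ varies by at most $4\eta$.

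Fix a member $(u_0,v_0)$ of a group. Since $\langle n-n_0,\bar u-\bar u_0\rangle\ge-2\eta^2$,
$$|n-n_0|^2+|\bar u-\bar u_0|^2\le20\eta^2.$$
Also $\langle n_0,\bar u-\bar u_0\rangle\le\eta^2$, whereas
$$\langle n_0,\bar u-\bar u_0\rangle=\langle n,\bar u-\bar u_0\rangle-\langle n-n_0,\bar u-\bar u_0\rangle\ge-11\eta^2.$$

Let $\Lambda$ have eigenvalue $1/b$ along $n_0$ and $1/(b\eta)$ on its orthogonal complement. Then $|\Lambda v|\le C$ and $|\Lambda^{-1}(u-u_0)|\le Cbr\eta^2\le C$. The total number of groups is at most $1+C\sum_b(br)^{(d-1)/2}\le Cr^{d-1}$. ∎

*Proof of Lemma 4.* Every vertex is dominated exactly once, so $p(\Gamma_y)=1$. The random partition therefore has output distribution $\mu$, and $\kappa_y(\Gamma_y)=1-p_y$. The sets $\Gamma_y$ are distinct and have at most four points. It remains to show that $\kappa_y(A)\ge1-p_y+c$ for all nonempty $A\ne\Gamma_y$.

In the honeycomb lattice, the squared distances from a vertex begin with $1,3,4,7$, and the first three occur $3,6,3$ times. Put
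$$t=p(A),\qquad t_1=p(A\setminus\Gamma_y),\qquad Q=\sum_{x\in A\setminus\Gamma_y}p_x(|x-y|^2-1)\ge2t_1.$$
We must show that
$$t\,[\kappa_y(A)-1+p_y]=Q+p_y\big(t-\mathbf 1\{y\in A\}\big)-t\log t\tag{13}$$
is at least $ct$.

Suppose $t\le1$. If $y\notin A$, then (13) is at least $p_yt$. If $y\in A$, then $p_y\le t$, and (13) is at least $2t_1+t(1-t)^2/2$. This suffices, because either $t_1\ge1/24$ or $t\le23/24$.

Suppose $t>1$. Then $t_1\ge1/24$, and (13) is at least $Q-(1+t_1)\log(1+t_1)$. The total weight at squared distance 3 from $y$ is at most 3. Indeed, the two points beyond a neighbor $x$ that is present have total weight $1-p_x-p_y$. If $y$ has degree three, these weights sum to at most 2. If it has degree two, they sum to at most 1, and the two points beyond the missing neighbor add at most 2. The weight at squared distance 4 is also at most 3.

Listing the points outside $\Gamma_y$ by distance thus gives $Q\ge\int_0^{t_1}q(u)\,du$, where $q=2$ on $[0,3]$ and $q=3$ on $(3,6]$. For $u>6$ we take $q(u)+1$ to be the squared distance reached at cumulative weight $u$. Then $q\ge6$, and packing disks of radius $1/2$ gives $1+u\le(2\sqrt{q+1}+1)^2$.

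The function $\int_0^uq-(1+u)\log(1+u)$ is concave on $[0,3]$ and on $[3,6]$. It vanishes at $0$, exceeds $3/7$ at $3$, and exceeds $6/7$ at $6$. Beyond $6$, its derivative is at least $q-1-2\log(2\sqrt{q+1}+1)>1$. Hence (13) is at least $t_1/7\ge t/175$. ∎
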